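# Tight Generalization Bounds and a Critical Margin for Expansive Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vanilla tanh Recurrent Neural Networks (RNNs) whose recurrent matrix may have spectral norm up to $\beta>1$. For $d^2$ weights, length $t$, margin $\gamma$ and $m$ training sequences, we bound the generalization gap by a constant times
$$\min\{1,\gamma^*/\gamma\}\,\min\big\{1,d\sqrt{t\log\beta/m}\big\}$$
plus a term independent of $t$. The critical margin $\gamma^*$ is an explicit multiple of the positive root of $a=\tanh(\beta a)$. This improves the bound of Chen, Li and Zhao, as well as the stronger bound obtained by parameter counting. We also show: (1) the displayed term is optimal up to an absolute constant for every $\beta>1$ at most polynomial in the width, once $t$ exceeds an explicit burn-in; (2) for binary classification, $\gamma^*$ is an exact threshold. Above it the sample complexity is bounded uniformly in $t$, and below it every learner needs a sample size linear in $t$.

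## 1 Introduction

An RNN applies the same weights at every position of a sequence, so its size does not grow with the length of the input. Its statistical complexity may grow all the same, because a recurrent matrix of norm above one can amplify a small change of the weights at every step. Trained networks can lie in this expansive regime: the one examined by Chen et al. (2020) has recurrent norm about $2.68$. We ask:

***Q.1) How fast must the generalization gap of an expansive RNN grow with the sequence length?***

***Q.2) Where exactly does length-independent learning become impossible?***

A vanilla RNN maps inputs $x_1,\dots,x_t\in\mathbb R^{d_x}$ to an output $y_t\in\mathbb R^{d_y}$ through
$$h_s=\tanh(Uh_{s-1}+Wx_s)\in\mathbb R^{d_h},\qquad h_0=0,\qquad y_t=\sigma_y(Vh_t).$$
It has $d^2=d_xd_h+d_h^2+d_hd_y$ weights. Suppose that $\|U\|_2\le\beta$ with $\beta>1$, that $\|V\|_2\le B_V$, and that $\sigma_y$ is $\rho_y$-Lipschitz. Let $a\in(0,1)$ solve $a=\tanh(\beta a)$, and put
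$$\Gamma=\sqrt{2d_h}\,\rho_yB_V,\qquad \gamma^*=a\,\Gamma .$$
No classification margin exceeds $\Gamma$. We call $\gamma^*$ the *critical margin*. For $\beta$ near one it is about $\Gamma\sqrt{3(\beta-1)}$.

**Our Contribution.** Both questions are answered in terms of $\gamma^*$.

**Theorem 1 (informal).** *Consider binary classification with $1<\beta\le d_h^{O(1)}$ and sufficiently long sequences. The worst-case generalization gap of the ramp loss with margin $\gamma$ has order*
$$\min\Big\{1,\frac{\gamma^*}{\gamma}\Big\}\,\min\Big\{1,\ d\sqrt{\frac{t\log\beta}{m}}\Big\},$$
*up to an additive $\tilde O(d/\sqrt m)$ that does not depend on $t$. Learning to constant error at margin $\gamma$ takes $\Theta(d^2t\log\beta)$ examples if $\gamma<\gamma^*$. If $\gamma>\gamma^*$, then $\tilde O(d^2)$ examples suffice for all $t$.*

**Comparison with Existing Results.** Chen et al. (2020, Theorem 2) replaced the exponential dependence on $t$ in Zhang et al. (2018) by $\sqrt t$. Their estimate of the Lipschitz constant with respect to the weights can also be inserted into the lemma of Long and Sedghi (2020) on Lipschitz-parameterized classes. This removes a factor $\Gamma/\gamma$. We call the result *parameter counting*. It is the strongest earlier bound we know in this setting, and we claim no novelty for it.

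| | Chen et al. | Parameter counting | This paper |
|---|---|---|---|
| Coefficient of $d\sqrt{t\log\beta/m}$ in the gap | $\Gamma/\gamma$ | $1$ | $\min\{1,\gamma^*/\gamma\}$, optimal |
| Examples at margin $\gamma>\gamma^*$ | $(\Gamma/\gamma)^2d^2t\log\beta$ | $d^2t\log\beta$ | $d^2$ |
| Examples at margin $\gamma<\gamma^*$ | $(\Gamma/\gamma)^2d^2t\log\beta$ | $d^2t\log\beta$ | $d^2t\log\beta$ are necessary |

*Table 1: Long sequences, with $d_h\asymp d$, $\beta\le d_h^{O(1)}$ and $\gamma\le\Gamma$. Logarithmic factors are omitted.*

Tu et al. (2020) and Cheng et al. (2024) give bounds in other norms. For bounded activations, the latter bound is the minimum of an expression exponential in $t$ and one of order $d^{3/2}t/(\gamma\sqrt m)$ times norm factors.

Lower bounds proportional to the number of weights times $t$ were proved by Koiran and Sontag (1998) and, for the ramp loss, by Fathollah Pour and Ashtiani (2023). They use unrestricted weights and specially chosen architectures, so they do not show what a spectral constraint achieves. Our lower bound holds for the vanilla architecture, with $\beta$ arbitrarily close to one and even with scalar inputs.

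Several earlier ideas enter the proofs. Mayer (2017) used the weak contraction of tanh to prove forgetting at spectral norm exactly one. Storing many labels in one weight is the bit-extraction method (Koiran and Sontag, 1998; Bartlett et al., 1998, 2019). We extract the labels with a topological horseshoe (Kennedy and Yorke, 2001), and we hold the answer at the fixed points $\pm a$, as in the latch of Bengio et al. (1994).

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\mathbf 1$ for the all-ones vector. Scalar functions act entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

## 2 Generalization of Expansive Vanilla RNNs

We use the setting of Chen et al. (2020) with their default hidden activation.

**Assumption 1.** Every input satisfies $\|x_s\|_2\le B_x$.

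**Assumption 2.** The weights satisfy $\|U\|_2\le\beta$, $\|V\|_2\le B_V$ and $\|W\|_2\le B_W$, where $\beta>1$.

**Assumption 3.** The hidden activation is $\tanh$. The output activation $\sigma_y$ is $\rho_y$-Lipschitz and $\sigma_y(0)=0$.

Let $\mathcal F_t$ be the resulting class of maps $X=(x_1,\dots,x_t)\mapsto y_t$. Labels lie in $\{1,\dots,d_y\}$, and the prediction $\tilde z$ is the index of a largest output. The margin and the ramp loss are
$$\mathcal M(y,z)=y_z-\max_{j\ne z}y_j,\qquad \min\big\{1,\max\{0,1-\mathcal M(y,z)/\gamma\}\big\}.$$
Write $\mathcal R_\gamma(f)$ for the expected ramp loss and $\hat{\mathcal R}_\gamma(f)$ for its average over $m$ i.i.d. labelled sequences. Put
$$R=B_WB_x,\qquad \Lambda(\gamma)=\log(2+\beta+R+\Gamma/\gamma).$$

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $t,m\ge1$, $\gamma>0$, $\delta\in(0,1)$ and a data distribution. With probability at least $1-\delta$, every $f\in\mathcal F_t$ satisfies*
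$$\mathbb P(\tilde z\ne z)\le\mathcal R_\gamma(f)\le\hat{\mathcal R}_\gamma(f)+C\min\Big\{1,\frac{\gamma^*}{\gamma}\Big\}\min\Big\{1,d\sqrt{\frac{t\log\beta}{m}}\Big\}+Cd\sqrt{\frac{\Lambda(\gamma)}{m}}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

The lower bounds use one further assumption.

**Assumption 4.** There are $d_y=2$ classes, $\sigma_y$ is the identity with $\rho_y=1$, $R\ge1$, and $d_h$ exceeds an absolute constant. The input dimension $d_x\ge1$ is arbitrary.

A set of sequences is *$\gamma$-shattered* if each of its labellings by $\{1,2\}$ is realized by some $f\in\mathcal F_t$ with all margins at least $\gamma$. Let $\mathrm{VC}_\gamma(t)$ be the largest size of such a set. Put
$$\lambda=1-1/\beta,\qquad \nu=\log\min\{\beta,d_h\},\qquad t_0(\gamma)=\frac C\lambda\Big(\log^2\frac d\lambda+\log\frac{\gamma^*}{\gamma^*-\gamma}\Big).$$

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) If $0<\gamma<\gamma^*$ and $t\ge t_0(\gamma)$, then $\mathrm{VC}_\gamma(t)\ge c\,d^2t\nu$.*

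*(b) If $t\ge t_0(\gamma^*/2)$, there is a distribution such that, for all $\gamma>0$ and $m\ge1$,*
$$\mathbb E\sup_{f\in\mathcal F_t}\big(\mathcal R_\gamma(f)-\hat{\mathcal R}_\gamma(f)\big)\ge c\min\Big\{1,\frac{\gamma^*}{\gamma}\Big\}\min\Big\{1,d\sqrt{\frac{t\nu}{m}}\Big\}.$$
*For $\gamma\le\gamma^*/2$, the same holds with $\mathbb P(\tilde z\ne z)$ in place of $\mathcal R_\gamma(f)$.*

When $\beta\le d_h^{O(1)}$ we have $\nu\asymp\log\beta$. The length-dependent term of Theorem 2 is then optimal in $d,t,m,\beta$ and $\gamma$ simultaneously.

**Remark.** Fix the architecture, $B_V$, $R$ and $\gamma$, and let $\beta\to1$ as $t\to\infty$. The factor $\sqrt{t\log\beta}$ in the earlier bounds stays bounded only if $\beta-1=O(1/t)$. Since $\gamma^*\asymp\sqrt{\beta-1}$, Theorem 2 replaces this factor by $(\beta-1)\sqrt t$. Under Assumption 4, the worst-case expected gap is therefore $O(m^{-1/2})$ uniformly in $t$ if and only if $\beta-1=O(1/\sqrt t)$.

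## 3 Proof of Main Results

Each theorem rests on one lemma, proved in the appendix. The first lemma says that two nearby networks may separate exponentially fast, but their margins stop separating at distance about $2\gamma^*$.

**Lemma 1.** *Let Assumptions 1–3 hold and $\zeta\in(0,1]$. The admissible triples $(U,V,W)$ can be covered by at most $(9(\beta+R)/\zeta^3)^{d^2}$ compact cells with the following property. For every $t$ and every labelled sequence of length $t$, the margins of two networks in one cell differ by at most*
$$\min\{3\Gamma\beta^t\zeta,\ 2\gamma^*+3\Gamma\zeta\}.$$

*Proof of Theorem 2.* Let $\mathcal N(\varepsilon)$ be the supremum-norm covering number of the class of ramp losses, and let $\mathfrak R_S$ be its empirical Rademacher complexity. We use two standard facts (Mohri et al., 2012, Theorem 3.1; Bartlett et al., 2017, Lemma A.5). First, with probability at least $1-\delta$, every $f$ satisfies
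$$\mathcal R_\gamma(f)\le\hat{\mathcal R}_\gamma(f)+2\mathfrak R_S+3\sqrt{\log(2/\delta)/(2m)}.$$
Second, for $0<\alpha\le1$,
$$\mathfrak R_S\le4\alpha+\frac{12}{\sqrt m}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .$$

Put $\varepsilon^*=\min\{1,4\gamma^*/\gamma\}$. For $\varepsilon^*<\varepsilon\le1$, apply Lemma 1 with $\zeta=\min\{1,\varepsilon\gamma/(6\Gamma)\}$. For $\varepsilon\le\varepsilon^*$, divide this value of $\zeta$ by $\beta^t$. In both cases margins within a cell differ by at most $\varepsilon\gamma$, so losses differ by at most $\varepsilon$. Hence
$$\log\mathcal N(\varepsilon)\le Cd^2\big(\Lambda(\gamma)+\log(1/\varepsilon)+t\log\beta\cdot\mathbb 1\{\varepsilon\le\varepsilon^*\}\big).$$
The first two summands contribute at most $Cd\sqrt{\Lambda(\gamma)/m}$. Letting $\alpha\to0$, the third contributes at most $C\varepsilon^*d\sqrt{t\log\beta/m}$. Choosing $\alpha=\varepsilon^*$ instead removes it at cost $4\varepsilon^*$. The better choice gives the theorem. ∎

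The second lemma says that a separation of this size really occurs, and that its sign can be prescribed on many sequences at once.

**Lemma 2.** *Let $\beta>1$, $d_h\ge C$, $d_x\ge1$, $\alpha_0\in(0,1)$ and $t\ge C\lambda^{-1}(\log^2(d/\lambda)+\log(1/\alpha_0))$. There are $n\ge c\,d_h(d_h+d_x)t\nu$ sequences $X_1,\dots,X_n$ of length $t$, with inputs in the unit ball, such that the following holds. For every $\varsigma\in\{\pm1\}^n$, some $U,W$ with $\|U\|_2\le\beta$ and $\|W\|_2\le1$ give*
$$\varsigma_i\,\mathbf 1^\top h_t(X_i)/d_h\ge(1-\alpha_0)a\qquad\text{for all }i.$$

The network in Lemma 2 has three parts. A *memory* lets the input select one of about $d_h(d_h+d_x)$ small weights, with no interference from the others. An *engine* reads about $\nu$ bits of that weight per step. A *latch* drives the mean of all neurons to $\pm a$ according to the last bit read. The latch reuses the neurons of the other two parts, which is why the construction reaches exactly $\gamma^*$.

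*Proof of Theorem 3.* For (a), apply Lemma 2 with $\alpha_0=1-\gamma/\gamma^*$. Multiply the inputs by $B_x$ and divide $W$ by $B_x$, which is admissible because $R\ge1$. Take $V=B_V(2d_h)^{-1/2}(1,-1)^\top\mathbf 1^\top$. Then $\|V\|_2=B_V$, and the two outputs differ by $\Gamma\,\mathbf 1^\top h_t/d_h$. This proves (a).

For (b), take $n\ge\max\{2,cd^2t\nu\}$ sequences that are $(\gamma^*/2)$-shattered. Draw one uniformly and give it label $1$. Let $\hat P_j$ be the empirical frequency of sequence $j$, and put $w=\min\{1,\gamma^*/(2\gamma)\}$. By shattering, some $f$ has loss $\ell_j=1$ wherever $\hat P_j<1/n$, and loss $\ell_j\le1-w$ elsewhere. For this $f$,
$$\mathcal R_\gamma(f)-\hat{\mathcal R}_\gamma(f)=\sum_j\Big(\frac1n-\hat P_j\Big)\Big(\ell_j-1+\frac w2\Big)\ge\frac w2\sum_j\Big|\hat P_j-\frac1n\Big|.$$
The variable $m\hat P_j-m/n$ has variance $v\in[m/(2n),m/n]$ and fourth moment at most $v+3v^2$. By Hölder's inequality, its mean absolute value is at least $v/\sqrt{1+3v}$. The last sum therefore has expectation at least $\frac14\min\{1,\sqrt{n/m}\}$.

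If $\gamma\le\gamma^*/2$, the ramp loss of this $f$ equals its classification error, which gives the final claim. ∎

## 4 Refined Bounds: The Critical Margin Is Exact

Above $\gamma^*$, the dependence on $t$ disappears entirely if we count margin violations. Let $\hat E_\gamma(f)$ be the fraction of training sequences on which $f$ has margin below $\gamma$. Call a distribution *$\gamma$-separable* if some $f\in\mathcal F_t$ has margin at least $\gamma$ almost surely.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) Let $\gamma>\gamma^*$ and $D=Cd^2\Lambda(\gamma-\gamma^*)$. Then $\mathrm{VC}_\gamma(t)\le D$ for every $t$. There is also a data-independent rounding of networks $f$ to classifiers $\bar f$ such that, for each $t$, with probability at least $1-\delta$, all $f\in\mathcal F_t$ satisfy*
$$\mathbb P(\bar f(X)\ne z)\le\hat E_\gamma(f)+\sqrt{\frac{D+\log(2/\delta)}{2m}},\qquad \mathbb P(\tilde z\ne z)\le\hat E_{2\gamma}(f)+\sqrt{\frac{D+\log(2/\delta)}{2m}}.$$

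*(b) Let Assumption 4 also hold, with $0<\gamma<\gamma^*$ and $t\ge t_0(\gamma)$. Then*
$$c\,d^2t\nu\le\mathrm{VC}_\gamma(t)\le Cd^2\big(t\log\beta+\Lambda(\gamma)\big).$$
*Every learner given at most $c\,d^2t\nu/2$ examples has expected error at least $1/4$ on some $\gamma$-separable distribution.*

*Proof.* For (a), use Lemma 1 with $\zeta=\min\{1,(\gamma-\gamma^*)/(3\Gamma)\}$. There are at most $2^D$ cells, and margins within a cell differ by less than $2\gamma$.

A margin of at least $\gamma$ for one label forces a margin of at most $-\gamma$ for every other label. So two networks in one cell never give different labels to the same sequence with margin at least $\gamma$. Different labellings of a shattered set thus need different cells, and $\mathrm{VC}_\gamma(t)\le D$.

Assign each $f$ to a cell containing it. Let $\bar f(X)$ be the unique label to which some network in that cell gives margin at least $\gamma$, or label $1$ if there is none. The classifier $\bar f$ depends only on the cell, and its training error is at most $\hat E_\gamma(f)$.

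Next consider the event that some network in the cell has margin at most $0$. It contains the error event of $f$, and it is contained in the event that $f$ has margin below $2\gamma$. Hoeffding's inequality and a union bound over these two events per cell give both inequalities.

For (b), the lower bound is Theorem 3(a). The upper bound follows by counting cells as above, with $\zeta=\beta^{-t}\min\{1,\gamma/(3\Gamma)\}$. Finally, put the uniform distribution on a shattered set of size at least $2m$ and label it uniformly at random. A test sequence is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. Some labelling therefore gives expected error at least $1/4$. ∎

The constant $c$ in (b) does not deteriorate as $\gamma\uparrow\gamma^*$. Thus the growth rate of $\mathrm{VC}_\gamma(t)$ in $t$ jumps from at least $cd^2\nu$ to zero at $\gamma^*$. Equivalently, at a fixed margin $\gamma<\Gamma$, length-independent learning ends at the spectral norm
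$$\beta^*=\frac{\operatorname{artanh}(\gamma/\Gamma)}{\gamma/\Gamma}>1 .$$

## 5 Discussions and Open Problems

**(I) Short sequences and very large norms.** We prove no lower bound for $t<t_0$. The two bounds also differ when $\beta$ is superpolynomial in $d_h$.

**(II) At the threshold.** Theorem 4 leaves the case $\gamma=\gamma^*$ open. Its length-independent guarantee for the unrounded network requires margin above $2\gamma^*$, and we do not know the best constant there.

**(III) Other activations.** Chen et al. (2020) allow any bounded Lipschitz hidden activation. Theorem 3 limits every bound stated in that generality, but our upper bounds use the curvature of tanh. It would be interesting to find the critical margin of gated networks.

## Appendix A. Proof of Lemma 1

Both appendices use the functions $T_\pm(v,u)=\frac12[\tanh(v+u)\pm\tanh(v-u)]$. The addition formula gives
$$T_+(v,u)=\frac{\tanh v\,(1-\tanh^2u)}{1-\tanh^2v\tanh^2u},\qquad T_-(v,u)=\frac{\tanh u\,(1-\tanh^2v)}{1-\tanh^2v\tanh^2u}.\tag{1}$$
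They also use $\varphi(x)=\operatorname{artanh}(x)/x=1+x^2/3+x^4/5+\cdots$. This function is increasing and convex on $[0,1)$, and $\varphi(a)=\beta$. In particular $1+a^2/3\le\beta\le1/(1-a^2)$, so
$$\lambda\le a^2\le3(\beta-1).\tag{2}$$

Put $\varepsilon=\zeta^3/(2(\beta+R))$. The unit ball of a $k$-dimensional normed space is covered by at most $(1+4/\varepsilon)^k$ closed balls of radius $\varepsilon/2$. Applying this to each weight matrix gives the stated number of cells. Within a cell,
$$\|U-U'\|_2\le\varepsilon\beta,\qquad\|V-V'\|_2\le\varepsilon B_V,\qquad\|W-W'\|_2\le\varepsilon B_W .$$

Run two networks from one cell on the same input, and let $\Delta_s=\|h_s-h'_s\|_2/(2\sqrt{d_h})$. Their pre-activations at step $s$ differ in norm by at most
$$2\sqrt{d_h}\,\beta\Delta_{s-1}+\varepsilon\beta\sqrt{d_h}+\varepsilon R\le2\sqrt{d_h}\,(\beta\Delta_{s-1}+\zeta^3/3).$$
By (1), $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$. The function $\tanh^2\sqrt x$ is concave, since its derivative $(\tanh\sqrt x/\sqrt x)\operatorname{sech}^2\sqrt x$ decreases. Jensen's inequality over the coordinates now gives
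$$\Delta_s\le\tanh(\beta\Delta_{s-1}+\zeta^3/3),\qquad\Delta_0=0.\tag{3}$$

We draw two consequences by induction. First, $\Delta_s\le\beta^s\zeta$, because concavity of tanh on $[0,\infty)$ gives
$$\tanh(\beta^s\zeta+\zeta^3/3)\le\beta^s\tanh(\zeta+\zeta^3/3)\le\beta^s\zeta .$$
Second, $\Delta_s\le x:=a+\zeta$. This is trivial if $x\ge1$. Otherwise
$$\operatorname{artanh}x-\beta x=x(\varphi(x)-\varphi(a))\ge x(x^2-a^2)/3\ge\zeta^3/3,$$
so (3) preserves the bound.

The margin is a minimum of the forms $y_z-y_j$, so it is $\sqrt2$-Lipschitz in $y$. The two margins therefore differ by at most $\Gamma(2\Delta_t+\varepsilon)$. Since $\varepsilon\le\zeta$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

Throughout, $\eta=c\lambda/d$, where this absolute constant $c$ is chosen last and is sufficiently small.

### B.1 Symbols and Gates

We first build a *circuit* $g_s=\tanh(U_0g_{s-1}+W_0x_s)$, $g_0=0$, with fewer than $d_h/2$ neurons. Each neuron is specified by its pre-activation, a linear form in the previous state and the current input.

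**Decoder.** Eight neurons have pre-activations $jx_{s,1}/40$ for $j=1,\dots,8$. The functions $\tanh(jx/40)$ are linearly independent on $(0,1/2]$. Indeed, every odd Taylor coefficient of tanh is nonzero, so a dependence would give a nonzero solution of a Vandermonde system. Hence there are eight points of $(0,1/2]$ at which these functions form an invertible matrix.

We use these points as the codes of eight *symbols*:
$$\mathsf{start},\ \mathsf{left},\ \mathsf{right},\ \mathsf{grow},\ \mathsf I,\ \mathsf{II},\ \mathsf{III},\ \mathsf{exit}.$$
The value $0$ codes a *blank*. A symbol $\omega$ is *active* at step $s$ if $x_{s-1,1}$ is its code. By invertibility, there is a linear form $\chi_\omega$ in the decoder state, with coefficients at most $C$, that equals $1$ in the pre-activations of a step at which $\omega$ is active. It equals $0$ for every other symbol and for the blank.

**Blocks.** A *block* has a symbol $\omega$ and a *signal* $u$, which is a linear form. It consists of neurons with pre-activations $w_ju+b_j\chi_\omega$. Its *output* is a combination of their states with coefficients $v_j$ satisfying
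$$\sum_jv_j\phi(w_ju)=0\quad\text{for every odd function }\phi\text{ and every }u\in\mathbb R.\tag{4}$$
The output is therefore exactly zero at every step at which $\omega$ is not active. The circuit reads a block only through its output.

A *gate* of strength $b>0$ is the block with pre-activations $u$, $b\chi_\omega$ and $-u-b\chi_\omega$, whose output is the sum of the three states. When $\omega$ is active, this output is
$$G(u,b)=\tanh u+\tanh b-\tanh(u+b)=\tanh u\,\tanh b\,\tanh(u+b).$$
For $u\ge0$, it is increasing in $u$, vanishes at $0$, and is at least $\tanh u\tanh^2b$.

### B.2 The Memory

Let $\ell=\lfloor\log_2(d_h/100)\rfloor\ge1$. Take two complete binary trees of depth $\ell$. Every non-root node is a gate of strength $\eta$. Its symbol is $\mathsf{left}$ or $\mathsf{right}$, according to which child of its parent it is.

In the first tree, the root is a gate of strength $\eta$ with symbol $\mathsf{start}$ and signal $\eta\chi_{\mathsf{start}}$. Every other signal is $\eta$ times the parent's output. The *sources* $o_j$ are the $2^\ell$ leaf outputs of this tree and the $d_x-1$ input coordinates other than the first.

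In the second tree, leaf $i$ has signal $\eta\sum_j\theta_{ij}o_j$, with free parameters $\theta_{ij}\in[0,1]$. An internal gate has as its signal $\eta$ times the sum of its children's outputs. The root is not a gate. We write $p$ for $\eta$ times the sum of its children's outputs.

The *address* of $(i,j)$ is the following list of symbols, active from step $2$ onward:

1. $\mathsf{start}$, followed by the $\ell$ symbols leading down the first tree to leaf $j$;
2. the $\ell$ symbols of the nodes leading up the second tree from leaf $i$.

If $j$ is an input coordinate, we replace part 1 by blanks and set that coordinate to $1/2$ at the first step of part 2. All other input sources are zero. Thus $\|x_s\|_2\le1$.

**Lemma 3.** *Suppose the address of $(i,j)$ is followed by a word that avoids $\mathsf{start}$, $\mathsf{left}$ and $\mathsf{right}$. Then $p=0$ except at step $2\ell+2$. Its value at that step, called the seed, depends on no parameter other than $\theta_{ij}$. As $\theta_{ij}$ ranges over $[0,1]$, the seed takes every value in $[0,p_0]$, where $p_0=\eta^{8\ell+5}$.*

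*Proof.* Since $G(0,\eta)=0$, nonzero outputs occupy one level at a time and advance one level per step. In the first tree, only the node on the path to $j$ has a nonzero output. In the second tree, whenever a node on the path from $i$ is active, its sibling is not. Each node on that path therefore receives only the output of its predecessor on the path.

The seed is thus a continuous function of $\theta_{ij}$ alone, and it vanishes at $\theta_{ij}=0$. For $0\le u\le1$ we have $\eta^4u\le G(\eta u,\eta)\le1$. There are at most $2\ell+1$ gates on the route, so the seed is at least $p_0$ at $\theta_{ij}=1$. ∎

The memory has at most $12\cdot2^\ell\le0.12\,d_h$ neurons. It has $2^\ell(2^\ell+d_x-1)\ge c\,d_h(d_h+d_x)$ free parameters. Also $\log(1/p_0)\le C\log^2(d/\lambda)$.

### B.3 The Engine

We need the following standard form of the horseshoe argument.

**Lemma 4.** *Let $H$ be a compact interval or a point, and let $F:[-Z,Z]\times H\to\mathbb R\times H$ be continuous. Let $I_j\subset[-Z,Z]$ be closed intervals. Suppose that, for each $j$, the first coordinate of $F$ is at least $Z$ on one end of $I_j\times H$ and at most $-Z$ on the other. If the first coordinate of a path in $\mathbb R\times H$ covers $I_{j_0}$, then for any $j_1,\dots,j_N$ the path contains a point $\xi$ with $F^i(\xi)\in I_{j_i}\times H$ for $0\le i\le N$.*

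*Proof.* Restrict to a subpath that lies in $I_{j_0}\times H$ and joins its two ends. The first coordinate of its image covers $[-Z,Z]\supset I_{j_1}$. Repeat the argument on the image. ∎

**Lemma 5.** *There is a set of neurons, the engine, which reads only itself, the decoder and $p$, and a linear form $Y$ in its state, with the following properties.*

*(i) The engine and decoder have at most $d_h/4$ neurons, and their recurrent matrix has norm at most $\beta-\lambda/4$. The coefficients of $Y$, and those with which $p$ is read, are at most $1$ in absolute value.*

*(ii) For every $N$ there are $N$ words in $\mathsf{grow},\mathsf I,\mathsf{II},\mathsf{III}$ and the blank, each of length at most $C(\lambda^{-1}\log(1/p_0)+N/\nu)$, such that the following holds. For each $\varsigma\in\{\pm1\}^N$ there is a seed in $[0,p_0]$ for which, for every $i$, word $i$ run directly after the address ends with $\eta\le\varsigma_iY\le1/2$.*

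*Proof.* Let $C_1$ be a large absolute constant, fixed in Case 2.

**Case 1: $\min\{\beta,d_h\}\le C_1$.** Here $\nu\le C\lambda$, so it suffices to read one bit every $C/\lambda$ steps.

*Construction.* The engine has a two-neuron *register* $r$. For each $\omega\in\{\mathsf{grow},\mathsf I,\mathsf{II},\mathsf{III}\}$ it has two gates of strength $b$, with signals $\sqrt\kappa\,r_1$ and $\sqrt\kappa\,r_2$. Write $o_\omega\in\mathbb R^2$ for their outputs. The register has pre-activation
$$r+(p,0)^\top+\frac{\sqrt\kappa}{\tanh^2b}\sum_\omega A_\omega o_\omega .$$
Fix $b$ so small that the weights from the decoder to these gates have norm at most $1/2$. The $2\times2$ matrices $A_\omega$ are absolute constants chosen below. We then set $\kappa=c\lambda\le\lambda/32$, with $c$ sufficiently small.

*Norm.* Split the recurrent matrix into the register and the remaining neurons. The diagonal blocks have norms $1$ and at most $1/2$. The off-diagonal blocks have norm at most $x=C\sqrt\kappa$. The whole matrix therefore has norm at most
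$$\left\|\begin{pmatrix}1&x\\x&1/2\end{pmatrix}\right\|_2\le1+2x^2\le1+\lambda/2\le\beta-\lambda/4 .$$

*Rounds.* A *round* consists of two steps: a symbol $\omega$, then a blank. We allow $\omega$ itself to be blank, with $A_\omega=0$. If $p$ and the gate outputs vanish before a round, they vanish after it, and the round acts by
$$r\mapsto\tanh\Big(\tanh r+\frac{\sqrt\kappa}{\tanh^2b}A_\omega G(\sqrt\kappa\,r,b)\Big).$$
In the variable $\xi=r/\sqrt\kappa$, Taylor expansion turns this into
$$\xi\mapsto\xi+\kappa\big(A_\omega\xi-\tfrac23\xi^3\big)+O(\kappa^2\|\xi\|_2),\tag{5}$$
uniformly on bounded sets. This is Euler's scheme, with a second-order error, for $\dot\xi=A_\omega\xi-\frac23\xi^3$. Hence, as $\kappa\to0$, the composition of $\lceil\tau/\kappa\rceil$ rounds converges to the time-$\tau$ flow, uniformly on compact sets. For the blank, the time-$3/4$ flow is $\psi(\xi)=\xi/\sqrt{1+\xi^2}$, applied entrywise.

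*Horseshoe.* Consider
$$M_1=\begin{pmatrix}1&0\\10&1\end{pmatrix},\qquad M_2=\begin{pmatrix}-20&10\\0&-1/20\end{pmatrix}.$$
We have $M_1=e^{N_1}$ with $N_1=M_1-I$. Since $\det M_2>0$, polar decomposition gives $M_2=e^{N_3}e^{N_2}$ with real $N_2,N_3$. Set $A_{\mathsf I}=N_1/\tau$, $A_{\mathsf{II}}=N_2/\tau$ and $A_{\mathsf{III}}=N_3/\tau$.

Run the flows of $\mathsf I$, blank, $\mathsf{II}$, $\mathsf{III}$ for times $\tau,3/4,\tau,\tau$. After rescaling time, the three short flows are the time-one flows of $N_i\xi-\frac23\tau\xi^3$. So, as $\tau\to0$, the composition converges uniformly on $Q=[-1,1]\times[-\frac1{10},\frac1{10}]$ to
$$F^0(\xi)=M_2\psi(M_1\xi)=\Big(10\psi(10\xi_1+\xi_2)-20\psi(\xi_1),\ -\tfrac1{20}\psi(10\xi_1+\xi_2)\Big).$$
This map is odd, and on $Q$ it satisfies $|F^0_2|\le1/20$. Moreover,
$$F_1^0\ge10\psi(0.9)-2>4\ \text{ if }\xi_1=\tfrac1{10},\qquad F^0_1\le10-20/\sqrt2<-4\ \text{ if }\xi_1=1.$$

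Fix $\tau$ so that the composed flow is within $1/40$ of $F^0$ on $Q$. For all sufficiently small $\kappa$, the corresponding word of $O(1/\kappa)$ rounds, which we call a *cycle*, acts by a continuous map $F$ within $1/20$ of $F^0$. Lemma 4 applies to $F$ with $Z=1$, $H=[-\frac1{10},\frac1{10}]$ and $I_\pm=\pm[\frac1{10},1]$.

*Loading the seed.* The register is zero during the address. One further blank step gives $r=(\tanh p,0)$, where $p$ is the seed. Take $A_{\mathsf{grow}}=\operatorname{diag}(2,0)$. A $\mathsf{grow}$ round keeps $\xi_2=0$ and acts on $\xi_1\ge0$ by a continuous increasing map that fixes $0$. By (5), it multiplies each $\xi_1\in[0,1]$ by at least $1+\kappa$. After $O(\kappa^{-1}\log(1/p_0))$ such rounds, $\xi_1$ therefore covers $[0,1]\supset I_+$ as the seed ranges over $[0,p_0]$.

Word $i$ is this loading word followed by $i$ cycles. Put $Y=r_1$. Lemma 4 gives a seed for which word $i$ ends with $\sqrt\kappa/10\le\varsigma_iY\le\sqrt\kappa$, for every $i$. This proves (ii). We record that each word then ends with $\|r\|_\infty\le\sqrt\kappa$ and with all gate outputs zero.

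**Case 2: $\min\{\beta,d_h\}>C_1$.** We now read $k=\lfloor\frac14\log_2\min\{\beta,d_h\}\rfloor$ bits per step. Put $n=2^{k-1}+1$. Identify $\mathcal J=\{\pm1,\dots,\pm(n-1)\}$ with $\{\pm1\}^k$ in such a way that the first bit of $j$ is its sign. Let $I_j=[j-\frac14,j+\frac14]$.

*Tables.* For a function $\pi:\{-n,\dots,n\}\to[-n,n]$, define
$$\Phi_\pi(u)=\frac12\sum_{j=-n}^n\pi(j)\Big[\tanh\big(10n(u-j+\tfrac12)\big)-\tanh\big(10n(u-j-\tfrac12)\big)\Big].$$
For $u\in I_j$ with $|j|\le n$, every tanh in this sum is within $2e^{-5n}$ of the sign of its argument. Hence $|\Phi_\pi(u)-\pi(j)|\le1/4$.

For an offset $u_0$, the neurons with pre-activations $10n(u+(u_0-j\pm\frac12)\chi_\omega)$ and output weights $\pm\pi(j)/2$ satisfy (4). They form a block whose output, when $\omega$ is active, is $\Phi_\pi(u+u_0)$.

*Construction.* The engine has three blocks, and $q$ denotes the sum of their outputs:

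- a table with symbol $\mathsf I$, signal $q$, offset $1/2$ and $\pi(j)=(-1)^jn$;
- a table with symbol $\mathsf{II}$, signal $q$ and offset $0$, where $\pi$ cyclically shifts the bits of $j\in\mathcal J$ and is zero elsewhere;
- a gate with symbol $\mathsf{grow}$, strength $1$ and signal $q+p$, with its output multiplied by $4/\tanh^21$.

There are $O(n)$ neurons, and all weights are $O(n^2)$. The recurrent norm is thus $O(n^3)=O(\beta^{3/4})$. With $Y=q/d_h$, property (i) holds once $C_1$ is large.

*Words.* The first $\mathsf{grow}$ step acts on the seed, and later ones act on $q$. Each applies a continuous map that fixes $0$ and sends $u\ge0$ to at least $4\tanh u\ge\min\{2u,3\}$. After $O(\log(1/p_0))$ steps, $q$ covers $[0,3]\supset I_1$ as the seed ranges over $[0,p_0]$.

For $j\in\mathcal J$, an $\mathsf I$ step sends the two ends of $I_j$ to within $1/4$ of $(-1)^jn$ and $(-1)^{j+1}n$. Lemma 4 therefore applies with $Z=n-1/2$ and $H$ a point. A $\mathsf{II}$ step maps $I_j$ into the interval of the shifted bit string.

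Consider the words made of the $\mathsf{grow}$ steps, then $i$ copies of $\mathsf I$, then $l$ copies of $\mathsf{II}$, for $1\le i\le\lceil N/k\rceil$ and $0\le l<k$. For any prescribed $j_1,j_2,\dots\in\mathcal J$, Lemma 4 gives a seed for which word $(i,l)$ ends with $3/4\le|q|\le n$ and with the sign of $q$ equal to bit $l+1$ of $j_i$. Since $k\asymp\nu$ and $k\le\log(1/p_0)$, this proves (ii). ∎

### B.4 The Latch

Let $(U_0,W_0)$ be the circuit made of the decoder, the memory and the engine. It has at most $0.37\,d_h$ neurons. Define a matrix $E$ with three rows by
$$Eg=(\eta Y,\ \eta\chi_{\mathsf{exit}},\ -\eta Y-\eta\chi_{\mathsf{exit}})^\top .$$

Apart from the recurrent matrix of Lemma 5(i) and the decoder's input weights, the matrices $U_0,W_0,E$ have at most $d^2$ nonzero entries, each of size $O(\eta)$. By the choice of $\eta$, these entries have total Frobenius norm at most $\lambda/4$. The decoder's input weights have norm below $0.36$. Hence, for every $\theta$,
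$$\left\|\begin{pmatrix}U_0\\E\end{pmatrix}\right\|_2\le\beta,\qquad\|W_0\|_2\le1/\sqrt2 .$$

**The network.** Let $Jg=(g,-g,0)\in\mathbb R^{d_h}$, and let $J'$ embed $\mathbb R^3$ into three of the unused coordinates. Define
$$U=\frac\beta{d_h}\mathbf 1\mathbf 1^\top+\frac12(JU_0+J'E)J^\top,\qquad W=JW_0 .$$
We have $\|J\|_2=\sqrt2$ and $\|JU_0+J'E\|_2\le\sqrt2\beta$, so the second summand of $U$ has norm at most $\beta$. That summand annihilates $\mathbf 1$, and its range is orthogonal to $\mathbf 1$. Therefore $\|U\|_2=\beta$ and $\|W\|_2\le1$.

Put $\mu_s=\mathbf 1^\top h_s/d_h$, $g_s=J^\top h_s/2$ and $u_s=U_0g_{s-1}+W_0x_s$. Then
$$h_s=\tanh\big(\beta\mu_{s-1}\mathbf 1+Ju_s+J'Eg_{s-1}\big),\qquad g_s=T_-(\beta\mu_{s-1},u_s).\tag{6}$$

**The sequences.** Each of our sequences consists of an address, one of the $N$ words of Lemma 5, the symbol $\mathsf{exit}$, and then zero inputs up to length $t$. Suppose a sign is prescribed for every sequence. For each address $(i,j)$, Lemma 5 supplies a seed for its $N$ signs, and Lemma 3 supplies a value of $\theta_{ij}$ producing that seed. These choices do not interfere with one another.

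Fix one sequence, and let $s_1$ be the step at which $\mathsf{exit}$ is active. Since tanh is odd, induction in (6) shows that $\mu_s=0$ for $s<s_1$ and that $g_s$ follows the circuit for $s\le s_1$. Consequently
$$\mu_{s_1}=G(\eta Y,\eta)/d_h,$$
where $Y$ is evaluated at the end of the word. Because $\eta\le|Y|\le1/2$, this number has the prescribed sign, and its absolute value is at least $\eta^4/(16d_h)\ge\eta^5$. We treat $\mu_{s_1}>0$. The other case is the same, as $T_+$ is odd and $T_-$ is even in the first argument.

**After the exit.** From step $s_1$ onward, the decoder coordinates of $g_s$ vanish. All block outputs of the circuit vanish too, by (4) and because $T_-(v,\cdot)$ is odd.

Let $\varrho_s=\|r_s\|_\infty$ in Case 1, and $\varrho_s=0$ in Case 2. Then $\varrho_{s_1}^2\le\lambda/32$. For $s>s_1$, the entries of $Ju_s+J'Eg_{s-1}$ are at most $\varrho_{s-1}$ in absolute value, and the nonzero ones occur in opposite pairs. In Case 1 we also have $r_s=T_-(\beta\mu_{s-1},r_{s-1})$. Using (1) and $\varrho_{s-1}^2\le1/2$, we obtain
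$$\mu_s\ge(1-\varrho_{s-1}^2)\tanh(\beta\mu_{s-1}),\qquad \varrho_s\le\big(1-\tfrac12\tanh^2(\beta\mu_{s-1})\big)\varrho_{s-1}.\tag{7}$$

For $x>0$ and $0<\alpha\le1/8$, we claim that
$$\tanh(\beta x)\ge\min\{(1-\alpha)a,\ (1+\alpha\lambda)x\}.$$
Indeed, if $y=\tanh(\beta x)\le(1-\alpha)a$, then convexity of $\varphi$ gives $\beta x/y=\varphi(y)\le\alpha+(1-\alpha)\beta=\beta(1-\alpha\lambda)$. Combining the claim with (7),
$$\varrho_{s-1}^2\le\alpha\lambda/4\quad\Longrightarrow\quad\mu_s\ge\min\{(1-2\alpha)a,\ (1+\alpha\lambda/2)\mu_{s-1}\}.\tag{8}$$

Say that *level $\alpha$* is reached when $\varrho_s^2\le\alpha\lambda/4$ and $\mu_s\ge(1-2\alpha)a$. By (7) and (8), a level persists once it is reached. By (8), level $1/8$ is reached within $C\lambda^{-1}\log(1/\eta)$ steps after $s_1$. From then on $\tanh(\beta\mu_s)\ge3a/4$ by concavity, so (2) and (7) give $\varrho_{s+1}\le(1-\lambda/4)\varrho_s$.

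Now suppose level $2\alpha$ has been reached, with $\alpha\le1/16$. A further $C/\lambda$ steps halve $\varrho_s^2$. After $\lceil8/\lambda\rceil$ more steps, (8) gives level $\alpha$, since $(1-4\alpha)(1+4\alpha)\ge1-2\alpha$. Iterating, we find that $\mu_s\ge(1-\alpha_0)a$ whenever
$$s\ge s_1+C\lambda^{-1}\big(\log(1/\eta)+\log(1/\alpha_0)\big).$$

**Counting.** The address, the word and the latch together take at most
$$C\lambda^{-1}\big(\log^2(d/\lambda)+\log(1/\alpha_0)\big)+CN/\nu$$
steps. By the hypothesis on $t$, the first term is at most $t/2$. We may therefore take $N=\lfloor c\,t\nu\rfloor$, which is at least $1$ because $\nu\ge\lambda$. There are at least $c\,d_h(d_h+d_x)$ addresses and $N$ words for each, giving at least $c\,d_h(d_h+d_x)t\nu$ sequences. This proves Lemma 2. ∎
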